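\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\cP}{\mathcal P}
\newcommand{\G}{\mathsf G}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bfseries Recovering Global Ranks from Local Ordinal Patterns\\ on Point Clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nearest-neighbour ordinal pattern records only the order of $m$ nearby observations in a point cloud. We ask how accurately the whole field of patterns determines the rank of an observation among all $n$, when the observations are i.i.d.\ and continuous and the locations are known. Suppose that the locations are drawn independently from a density bounded above and away from zero on $[0,1]^d$, and that $n/m$ exceeds a constant. One pattern then gives the normalised rank with an error of order $m^{-1/2}$. We prove that the smallest root mean squared error attainable from all the patterns has exact order $1/m$ for $d\ge2$, and $\sqrt{\log(1+\min\{m,n/m\})}/m$ for $d=1$. Both rates follow from a two-sided formula for deterministic clouds that can be divided into cells of order $m$ points, arranged along a connected graph of bounded degree, with all comparisons local and adjacent cells fully compared. The error is governed by the inverse square root of the regularised Laplacian of that graph. The upper bound is attained by an explicit martingale estimator. The lower bound comes from perturbations of the data that preserve every pattern.
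\end{abstract}

\section{Introduction}

Ordinal methods replace measurements by their local order. This makes them insensitive to outliers and to the scale of measurement, and it explains their wide use in time-series analysis since \citet{BP}. \citet{Micali} recently applied them to irregular spatial supports. They attach to each location the ordinal pattern of its $m$ nearest observations, obtain a graph labelled by permutations, and test spatial independence with the frequencies of the labels. We study how much of the original data the labelled graph still contains.

Consider locations $v_1,\dots,v_n\in\mathbb R^d$ with observations $X_1,\dots,X_n$. For example, each station of a monitoring network might report how the $m$ closest readings are ordered, and nothing else. We work under the hypothesis
\[
\mathcal H_0:\quad X_1,\dots,X_n\ \text{are i.i.d.\ with continuous distribution function }F,
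\]
and we want to recover from the reports the global rank $R_s$ of $X_s$, or the quantile level $U_s=F(X_s)$.

There are two benchmarks. The pattern at $v_s$ estimates $U_s$ with mean squared error $1/(6(m+1))$. At the other extreme, an oracle that knows the patterns and the exact levels of all other observations can place $U_s$ between two of the levels with which it was compared. If there are of order $m$ such levels, its mean squared error has order $m^{-2}$. Distant observations are never compared with $X_s$, and information passed along a chain of patterns collects noise at every step. It is therefore unclear which benchmark is closer to the truth.

We show that on random clouds the answer depends on the dimension. For locations drawn from a density bounded above and away from zero on $[0,1]^d$, and for $n/m$ larger than a constant, the optimal mean squared error for $R_s/(n+1)$ has exact order
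\[
\frac1{m^2}\quad(d\ge2),\qquad\qquad \frac{\log(1+\min\{m,n/m\})}{m^2}\quad(d=1).
\]
For $U_s$ one adds $1/n$. Thus, in the plane and with $n\ge m^2$, the patterns match the oracle up to a constant factor. On the line, and likewise for the usual patterns of a time series, they lose a logarithm. Both statements are consequences of Theorem~\ref{thm:main}, which gives the error at each location of any cloud with a suitable cell structure.

That relative ranks in a growing window converge to $F(X_s)$ is a standard tool in the theory of permutation entropy \citep{AKM}. We know of no earlier bound for overlapping local patterns that improves on the single-window order $1/m$. Approximate sorting from one round of exact comparisons was studied by \citet{BB} and \citet{AA}. Their constructions use random or expanding comparison graphs, whereas ours is imposed by the geometry and has no such expansion. For noisy comparisons, \citet{HOS} and \citet{Chen} showed that the error in the Bradley--Terry model is governed by effective resistance, that is, by the inverse Laplacian. The latter paper treats graphs with locality and is the closest in setting to ours. In that model, $m$ comparisons per item leave a mean squared error of order at least $1/m$. In group synchronisation on grids, the critical dimension for real-valued unknowns is two \citep{AMMSS}. With exact comparisons we find the inverse square root of the Laplacian, the rate $m^{-2}$, and critical dimension one.

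Our proofs draw on several known ideas. Averaging over directed paths appears in \citet{AMMSS}. Our estimator organises the averaging with the synchroniser of \citet{Awerbuch}, and speeds it up with polynomials of the Laplacian, as in accelerated gossip \citep{BBG}. The lower bound is an inequality of van Trees type \citep{GL}. Its perturbation moves nearly tied observations together, following the treatment of hard constraints by \citet{Richthammer} and \citet{MP}.

Section~\ref{sec:frame} fixes the notation. Section~\ref{sec:main} states the general formula, and Section~\ref{sec:est} constructs the estimator. Section~\ref{sec:random} treats random clouds, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Mathematical Framework}\label{sec:frame}

Let $v_1,\dots,v_n\in\mathbb R^d$ be distinct known locations, whose indices we call \emph{sites}. Fix an embedding dimension $2\le m\le n$. As in \citet{Micali}, the block $B(s)$ consists of $s$ and its $m-1$ nearest sites, with ties resolved deterministically, and $\Pi(X_{B(s)})$ is the permutation that sorts the observations in the block. We assume $\mathcal H_0$ throughout. Each pattern is then uniform. Patterns whose blocks share two sites are dependent, because they agree on the order of those sites.

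Distinct sites $i,j$ are \emph{compared}, written $i\sim j$, if some block contains both. The information in the field of patterns is
\[
\cP:=\sigma\bigl(\Pi(X_{B(s)}):1\le s\le n\bigr)=\sigma\bigl(\mathbf 1\{X_i<X_j\}:i\sim j\bigr).
\]
The second expression makes sense for any graph $\sim$ on the sites, and Theorem~\ref{thm:main} is proved in that generality.

Put $U_s=F(X_s)$ and $R_s=\#\{i:X_i\le X_s\}$. The optimal mean squared errors for the level and for the normalised rank are
\[
V_s:=\E\Var(U_s\mid\cP),\qquad Q_s:=\E\Var\Bigl(\frac{R_s}{n+1}\Bigm|\cP\Bigr).
\]
Neither depends on $F$, and neither increases when comparisons are added. Since $\E[U_s\mid R_1,\dots,R_n]=R_s/(n+1)$, we have
\begin{equation}\label{eq:VQ}
V_s=Q_s+\frac1{6(n+1)}.
\end{equation}
The patterns generate a partial order on the sites. Given $\cP$, the ranks form a uniform linear extension of it, and $(U_1,\dots,U_n)$ is uniform on its order polytope \citep{Stanley}. So $Q_s$ also measures how much the position of one element varies among the linear extensions.

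The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

\section{Optimal Recovery Error for Spatial Ordinal Patterns}\label{sec:main}

The error depends on how the blocks overlap, which we describe by a coarser graph.

\begin{definition}\label{def:skeleton}
Let $K\ge2$ be an integer. An \emph{$(m,K)$-skeleton} is a graph $\Gamma$ of maximum degree at most $K$, together with a partition of the sites into cells $(A_y)_{y\in\Gamma}$, such that
\begin{enumerate}[label=\textup{(S\arabic*)}]
\item $m/K\le|A_y|\le m$ for every $y$;
\item any two distinct sites in equal or adjacent cells are compared;
\item compared sites lie in cells at graph distance at most $K$.
\end{enumerate}
We write $N$ for the number of cells, $[i]$ for the cell of site $i$, and $d_\Gamma$ for the graph distance.
\end{definition}

\noindent\textbf{Example.}
Let $\kappa_d=(4\sqrt d+2)^d$ and $\beta>0$. Call a cloud in $[0,1]^d$ \emph{$\beta$-balanced} if, for some $L$, each of the $L^d$ grid cubes of side $1/L$ contains between $\beta m$ and $m/\kappa_d$ sites. Take these cubes as cells, with $\Gamma$ the grid $\{1,\dots,L\}^d$. The closed ball of radius $2\sqrt d/L$ about $v_i$ meets at most $\kappa_d$ cubes. It therefore contains at most $m$ sites, and all of them belong to $B(i)$. This gives (S2). A row of $k=\lceil1/\beta\rceil$ cubes contains at least $m$ sites, so every block has radius at most $k\sqrt d/L$; the same bound is trivial if $L<k$. This gives (S3). Hence the grid is an $(m,K)$-skeleton with $K=K(d,\beta)$, and $L^d\asymp n/m$. Similarly, for the sliding windows of a time series, runs of about $m/4$ consecutive times give a skeleton whose graph is a path.

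\medskip
For $h\in\mathbb R^\Gamma$, let $\|h\|$ be the Euclidean norm and let $\|\nabla h\|^2$ be the sum of $(h(y)-h(z))^2$ over the edges of $\Gamma$. The Laplacian $\Delta$ is the symmetric matrix with $\langle h,\Delta h\rangle=\|\nabla h\|^2$. Its spectrum lies in $[0,2K]$. Let $\delta_x$ be the unit vector at $x$ and $\sigma_x$ the spectral measure of $\Delta$ at $\delta_x$. Define
\[
\G:=(m^{-2}I+\Delta)^{-1/2},\qquad
G_x:=\G_{xx}=\int\frac{\sigma_x(d\lambda)}{\sqrt{m^{-2}+\lambda}},\qquad
G_x^\circ:=G_x-\frac mN .
\]
Thus $G_x^\circ$ omits the contribution of the constant eigenvector. With $\gamma=\frac12(1+2K)^{-1/2}$,
\begin{equation}\label{eq:Gbounds}
\gamma\le G_x\le m,\qquad\text{and}\qquad \gamma\le G_x^\circ\le m\quad\text{if }N\ge2 .
\end{equation}

\begin{theorem}\label{thm:main}
Assume $\mathcal H_0$, suppose that the comparison graph has an $(m,K)$-skeleton, and let $s\in A_x$. The following hold with constants depending only on $K$.
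\begin{enumerate}[label=\textup{(\alph*)}]
\item $V_s\asymp G_x/m^2$.
\item If $\Gamma$ is connected and has at least $N_0(K)$ vertices, then $Q_s\asymp G_x^\circ/m^2$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} contains the proof. To state its consequences, put
\[
\Lambda_1:=\log\bigl(1+\min\{m,n/m\}\bigr),\qquad \Lambda_d:=1\quad(d\ge2).
\]

\begin{corollary}\label{cor:grid}
On a $\beta$-balanced cloud in $[0,1]^d$ with $n/m\ge C(d,\beta)$, every site satisfies $Q_s\asymp\Lambda_d/m^2$, with constants depending only on $d$ and $\beta$. For an i.i.d.\ continuous time series with windows of length $m$ and $n/m\ge C$, one has $Q_s\asymp\Lambda_1/m^2$.
\end{corollary}

No connected skeleton loses more than a logarithm.

\begin{corollary}\label{cor:worst}
If the comparison graph has a connected $(m,K)$-skeleton, then $V_s\le C(K)\,(n^{-1}+m^{-2}\log m)$ for every site $s$.
\end{corollary}

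Both corollaries follow from Theorem~\ref{thm:main} and the estimates of $G_x^\circ$ in Lemma~\ref{lem:green} of Appendix~\ref{app:aux}.

\begin{remark}
The square root has a geometric interpretation. An observation occupies a point of $\Gamma\times[0,1]$, given by its cell and its level, and information travels in both directions. Restricting the Green function of $\Gamma\times\mathbb R$ to one level gives an inverse square root. The level axis thus acts as an extra dimension. One also has
\begin{equation}\label{eq:heat}
G_x^\circ=\frac1{\sqrt\pi}\int_0^\infty t^{-1/2}e^{-t/m^2}\Bigl((e^{-t\Delta})_{xx}-\frac1N\Bigr)\,dt .
\end{equation}
In the setting of Theorem~\ref{thm:main}(b), the rate $m^{-2}$ therefore holds whenever the last factor is uniformly $O(t^{-\alpha})$ for some $\alpha>1/2$.
\end{remark}

\section{Construction of the Estimator}\label{sec:est}

The number of observations of a cell that lie between two given observations estimates the difference of their levels. We add such estimates along increasing chains that start at $X_s$, and average over the chains with signed weights. Reading the level $u\in[0,1]$ as time makes the error a martingale.

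Fix $s\in A_x$, put $\mu=m/(4K)$, and assume $\mu\ge1$. Then $n_y:=|A_y\setminus\{s\}|\ge3\mu$ for all $y$.

\paragraph*{Subsampling.}
Let $(\nu_y)$ be independent Poisson variables of mean $\mu$, independent of the data. For each $y$, list the levels $U_i$, $i\in A_y\setminus\{s\}$, in the order of their indices, and continue the list with fictitious independent uniform variables. Let $Z_y$ consist of the first $\nu_y$ entries, together with an independent Poisson process of rate $\mu$ on $(1,\infty)$. The $Z_y$ are independent Poisson processes of rate $\mu$ on $[0,\infty)$, independent of $U_s$. The fictitious points are used only in the analysis.

\paragraph*{Markers.}
Set $T_x(0)=U_s$. For integers $t\ge1$ and cells $y$ with $d_\Gamma(x,y)\le t$, let $T_y(t)$ be the first point of $Z_y$ strictly after
\[
\max\{T_z(t-1):\ d_\Gamma(y,z)\le1,\ d_\Gamma(x,z)\le t-1\}.
\]
A cell thus completes round $t$ only after its active neighbours have completed round $t-1$. This keeps the cells in step, although the levels are unknown.

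\paragraph*{Weights.}
A \emph{schedule} consists of vectors $p_0=\delta_x,p_1,\dots,p_J$ and $r_1,\dots,r_J$ in $\mathbb R^\Gamma$ such that
\[
\Delta r_j=p_{j-1}-p_j,
\]
and such that every edge on which $r_j$ is nonconstant has both ends within distance $2^j-1$ of $x$. Each $p_j$ then has sum one and is supported within that distance. Put $p_{-1}=w_0=\delta_x$, $r_0=0$ and $t_*=2^{J+1}-1$.

Stage $j$, for $0\le j\le J$, consists of the rounds $2^j\le t<2^{j+1}$. In these rounds define
\begin{align*}
w_t&=p_{j-1}+2^{-j}(t-2^j+1)(p_j-p_{j-1}),\\
f_t(z,y)&=2^{-j}\bigl(r_j(z)-r_j(y)\bigr)_+\quad\text{for adjacent }z,y,\\
f_t(z,z)&=w_{t-1}(z)-\textstyle\sum_{y\ne z}f_t(z,y),
\end{align*}
and $f_t(z,y)=0$ for all other pairs. Then $f_t(z,y)=0$ unless $d_\Gamma(x,z)\le t-1$, and
\begin{equation}\label{eq:conserve}
\sum_yf_t(z,y)=w_{t-1}(z),\qquad \sum_zf_t(z,y)=w_t(y).
\end{equation}
For $d_\Gamma(y,z)\le1$ and $d_\Gamma(x,z)\le t-1$, let $I_t(z,y)=(T_z(t-1),T_y(t)]\cap[0,1]$. Otherwise let $I_t(z,y)$ be empty. Put $\tau_y=\min\{T_y(t_*),1\}$. By \eqref{eq:conserve}, the weighted lengths telescope:
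\[
D:=\sum_{t=1}^{t_*}\sum_{z,y}f_t(z,y)\,|I_t(z,y)|=\sum_yp_J(y)\tau_y-U_s .
\]
We estimate $D$ by replacing lengths with counts:
\[
\widehat D:=\frac1\mu\sum_{t=1}^{t_*}\sum_{z,y}f_t(z,y)\,Z_y\bigl(I_t(z,y)\bigr).
\]
Let $\Omega$ be the event that $\nu_y\le3\mu$ for all $y$ within distance $t_*$ of $x$. We call a quantity \emph{observable} if, on $\Omega$, it is a function of the comparisons and of $(\nu_y)$.

\begin{proposition}\label{prop:transport}
For every schedule, the counts $Z_y(I_t(z,y))$ and $Z_y((\tau_y,1])$ are observable, and so is the set $\{i\in A_y:U_i>\tau_y\}$. Moreover,
\[
\E(\widehat D-D)^2\le\frac{C(K)}{m^2}\sum_{j=0}^J2^j\mathcal E_j,
\qquad
\mathcal E_j:=\|p_{j-1}\|^2+\|p_j\|^2+4^{-j}\|\nabla r_j\|^2 .
\]
\end{proposition}

\paragraph*{Choice of schedule.}
A simple random walk on a grid spreads the weights over a distance of only $\sqrt t$ in $t$ rounds. To spread them at linear speed we use the Fej\'er polynomials
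\[
q_j(\lambda):=\frac1{k^2}\sum_{l,l'=1}^{k}\cos\bigl((l-l')\vartheta\bigr)=\frac{\sin^2(k\vartheta/2)}{k^2\sin^2(\vartheta/2)},
\qquad k=2^j,\quad\lambda=K(1-\cos\vartheta).
\]
The polynomial $q_j$ has degree $2^j-1$ and $q_j(0)=1$. On $[0,2K]$ it satisfies
\[
0\le q_j(\lambda)\le\min\{1,2K/(4^j\lambda)\},\qquad 1-q_j(\lambda)\le4^j\lambda/K.
\]
Take $p_j=q_j(\Delta)\delta_x$ and $r_j=\tilde q_j(\Delta)\delta_x$, where $\tilde q_j(\lambda)=(q_{j-1}(\lambda)-q_j(\lambda))/\lambda$. This is a schedule, since $\tilde q_j$ has degree $2^j-2$. We have $\|\nabla r_j\|^2=\int(q_{j-1}-q_j)^2\lambda^{-1}d\sigma_x$, so the displayed bounds give $\mathcal E_j\le C\int\min\{1,(4^j\lambda)^{-1}\}\,d\sigma_x$. Summing two geometric series,
\begin{equation}\label{eq:fejer}
\sum_{j=0}^J2^j\mathcal E_j\le C\int\min\{2^J,\lambda^{-1/2}\}\,\sigma_x(d\lambda).
\end{equation}
With $2^J$ a small multiple of $m$, the estimator of the level is
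\begin{equation}\label{eq:Uhat}
\widehat U_s:=\mathbf 1_\Omega\Bigl(1-\widehat D-\frac1\mu\sum_yp_J(y)\,Z_y\bigl((\tau_y,1]\bigr)\Bigr).
\end{equation}
It attains the rate in Theorem~\ref{thm:main}(a). It also attains the rate in (b) unless $N$ is small compared with $m$. In that case we modify the last stage, as described in Appendix~\ref{app:main}.

\section{Random Point Clouds}\label{sec:random}

A random cloud need not be balanced when $m$ is small compared with $\log n$. The rates nevertheless hold without any growth condition on $m$. Below, $Q_s$ and $V_s$ are computed given the locations and then averaged over them.

\begin{theorem}\label{thm:random}
Assume $\mathcal H_0$. Let $v_1,\dots,v_n$ be i.i.d., independent of the observations, with a density on $[0,1]^d$ that takes values in $[f_-,f_+]\subset(0,\infty)$. There is a constant $C_0$ such that, for all $m\ge2$ and $n\ge C_0m$,
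\[
\E Q_s\asymp\frac{\Lambda_d}{m^2},\qquad \E V_s\asymp\frac1n+\frac{\Lambda_d}{m^2}.
\]
All constants depend only on $d$, $f_-$ and $f_+$.
\end{theorem}

The proof is in Appendix~\ref{app:random}.

\begin{remark}
For $n>m^3$, the estimator in the proof uses only $O(m^2)$ sites near $v_s$. When $d\ge2$ this number is optimal in order, since even the complete ranking of $k$ sites leaves a mean squared error of $1/(6(k+1))$ for $U_s$.
\end{remark}

\section{Conclusions}\label{sec:concl}

Under spatial independence, the field of local ordinal patterns locates an observation far more accurately than any one pattern does. On the random planar clouds of Theorem~\ref{thm:random}, it determines a global rank to within order $n/m$ in root mean square, against $n/\sqrt m$ for one pattern. For clouds with a skeleton, the geometry enters the error through one diagonal entry of $(m^{-2}I+\Delta)^{-1/2}$.

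The results describe the dependence on $m$ and $n$. Our constants are not optimised, and they give no useful numerical bound at $m=3$ or $4$. Three questions remain open. The first is whether the normalised errors converge, and to what constants. The second concerns clouds with bottlenecks, where large groups of sites share only a few comparisons and $K$ cannot be kept bounded. The third is whether the rate $1/m$ persists under spatial dependence, for instance in spatial autoregressive models.

\begin{thebibliography}{99}\small
\bibitem[Abbe et~al.(2018)]{AMMSS} E.~Abbe, L.~Massouli\'e, A.~Montanari, A.~Sly and N.~Srivastava. Group synchronization on grids. \emph{Math. Stat. Learn.} 1, 2018. arXiv:1706.08561.
\bibitem[Alon and Azar(1988)]{AA} N.~Alon and Y.~Azar. Sorting, approximate sorting, and searching in rounds. \emph{SIAM J. Discrete Math.} 1, 1988.
\bibitem[Antoniouk et~al.(2014)]{AKM} A.~Antoniouk, K.~Keller and S.~Maksymenko. Kolmogorov--Sinai entropy via separation properties of order-generated $\sigma$-algebras. \emph{Discrete Contin. Dyn. Syst.} 34, 2014.
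\bibitem[Awerbuch(1985)]{Awerbuch} B.~Awerbuch. Complexity of network synchronization. \emph{J. ACM} 32, 1985.
\bibitem[Bandt and Pompe(2002)]{BP} C.~Bandt and B.~Pompe. Permutation entropy: a natural complexity measure for time series. \emph{Phys. Rev. Lett.} 88, 174102, 2002.
\bibitem[Berthier et~al.(2020)]{BBG} R.~Berthier, F.~Bach and P.~Gaillard. Accelerated gossip in networks of given dimension using Jacobi polynomial iterations. \emph{SIAM J. Math. Data Sci.} 2, 2020.
\bibitem[Bollob\'as and Brightwell(1987)]{BB} B.~Bollob\'as and G.~Brightwell. Graphs whose every transitive orientation contains almost every relation. \emph{Israel J. Math.} 59, 1987.
\bibitem[Borgs et~al.(2013)]{BCKL} C.~Borgs, J.~Chayes, J.~Kahn and L.~Lov\'asz. Left and right convergence of graphs with bounded degree. \emph{Random Structures Algorithms} 42, 2013.
\bibitem[Chen(2023)]{Chen} Y.~Chen. Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821, 2023.
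\bibitem[Gill and Levit(1995)]{GL} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.
\bibitem[Hendrickx et~al.(2019)]{HOS} J.~Hendrickx, A.~Olshevsky and V.~Saligrama. Graph resistance and learning from pairwise comparisons. \emph{Proc. ICML}, 2019.
\bibitem[Lyons and Oveis Gharan(2018)]{LO} R.~Lyons and S.~Oveis Gharan. Sharp bounds on random walk eigenvalues via spectral embedding. \emph{Int. Math. Res. Not.}, 2018.
\bibitem[Micali et~al.(2026)]{Micali} G.~Micali, D.~Garn\'es-Galindo, M.~Matilla-Garc\'ia and M.~Ruiz-Mar\'in. Ordinal patterns based testing of spatial independence in irregular spatial structures. arXiv:2603.20783, 2026.
\bibitem[Mi{\l}o\'s and Peled(2015)]{MP} P.~Mi{\l}o\'s and R.~Peled. Delocalization of two-dimensional random surfaces with hard-core constraints. \emph{Comm. Math. Phys.} 340, 2015. arXiv:1404.5895.
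\bibitem[Richthammer(2007)]{Richthammer} T.~Richthammer. Translation-invariance of two-dimensional Gibbsian point processes. \emph{Comm. Math. Phys.} 274, 2007.
\bibitem[Stanley(1986)]{Stanley} R.~P. Stanley. Two poset polytopes. \emph{Discrete Comput. Geom.} 1, 1986.
\end{thebibliography}

\appendix

\section{Proof of Theorem 1}\label{app:main}

Constants in this appendix depend only on $K$. We use repeatedly that a ball of radius $r$ in $\Gamma$ has at most $(K+1)^r$ vertices.

\subsection{Upper bounds}

\begin{proof}[Proof of Proposition~\ref{prop:transport}]
On $\Omega$, the points of $Z_y$ in $[0,1]$ are the levels of known sites of $A_y$, for every $y$ within distance $t_*$ of $x$. By induction on $t$, the comparisons determine whether $T_y(t)\le1$ and, if so, which site has level $T_y(t)$. Indeed, if a marker $T_z(t-1)$ in the definition of $T_y(t)$ exceeds $1$, then so does $T_y(t)$. Otherwise we need only compare sites of $A_y$ with each other and with sites of adjacent cells, which (S2) allows. The same comparisons determine the stated counts and sets.

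The markers are stopping times for the filtration generated by $U_s$ and the restrictions of the $Z_y$ to $[0,u]$. Call $x=y_0,\dots,y_t=y$ a \emph{route} if consecutive cells are equal or adjacent. Along a route, start at $U_s$ and move successively to the next point of $Z_{y_1},\dots,Z_{y_t}$. By the strong Markov property, the distance travelled is a sum of $t$ independent exponential variables of rate $\mu$. The map sending a level to the next point of $Z_y$ is nondecreasing, so $T_y(t)$ is the largest endpoint over all routes. There are at most $(K+1)^t$ routes. Hence $\E\exp\{\mu(T_y(t)-U_s)/2\}\le(2K+2)^t$, and Markov's inequality gives
\begin{equation}\label{eq:marker}
\E\bigl(T_y(t)-U_s\bigr)^2\le Ct^2/\mu^2 .
\end{equation}

The process $W_y=\sum_{t,z}f_t(z,y)\mathbf 1_{I_t(z,y)}$ is bounded and predictable, and
\[
\widehat D-D=\frac1\mu\sum_y\int_0^1W_y(u)\,\bigl(Z_y(du)-\mu\,du\bigr).
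\]
The isometry for independent compensated Poisson processes yields
\[
\E(\widehat D-D)^2=\frac1\mu\sum_y\E\int_0^1W_y^2\,du.
\]
For fixed $(z,y)$, the intervals $I_t(z,y)$ and $I_{t'}(z,y)$ are disjoint when $t'\ge t+2$, because $T_z(t+1)>T_y(t)$. So at most $2(K+1)$ terms of $W_y(u)$ are nonzero, and
\[
\int_0^1W_y^2\,du\le2(K+1)\sum_{t,z}f_t(z,y)^2\,|I_t(z,y)| .
\]
For the same reason, the intervals $I_t(z,y)$ of stage $j$, if not all empty, have total length at most $2(T_y(2^{j+1}-1)-U_s)$. By \eqref{eq:marker} this has mean at most $C2^j/\mu$. Finally, in stage $j$ the vector $w_{t-1}$ is a convex combination of $p_{j-1}$ and $p_j$, so
\[
\sum_{z,y}\ \max_{2^j\le t<2^{j+1}}f_t(z,y)^2\le C\mathcal E_j .
\]
Summing over the stages proves the bound.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
By \eqref{eq:Gbounds} and $Q_s\le V_s\le1$, we may assume that $m$ is large. Choose $\varepsilon=\varepsilon(K)\in(0,1)$ with $(K+1)^{\varepsilon m}\le e^{\mu/2}$. Since $\mathbb P(\nu_y>3\mu)\le e^{-\mu}$,
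\begin{equation}\label{eq:Omega}
\mathbb P(\Omega^c)\le e^{-\mu/2}\le C/m^2\qquad\text{whenever }t_*\le\varepsilon m .
\end{equation}
The $\nu_y$ are independent of the data, so an estimator that uses them cannot do better than the conditional mean given $\cP$.

\emph{Part (a).} Use the Fej\'er schedule with the largest $J$ such that $2^{J+1}\le\varepsilon m$. On $\Omega$, the estimator \eqref{eq:Uhat} satisfies
\[
U_s-\widehat U_s=(\widehat D-D)+\frac1\mu\sum_yp_J(y)\bigl\{Z_y((\tau_y,1])-\mu(1-\tau_y)\bigr\}.
\]
By the isometry, the last term has second moment at most $\|p_J\|^2/\mu\le Cm^{-2}2^J\mathcal E_J$. Also,
\begin{equation}\label{eq:min}
\min\{2^J,\lambda^{-1/2}\}\le\sqrt2\,(m^{-2}+\lambda)^{-1/2}\qquad\text{whenever }2^J\le m.
\end{equation}
Proposition~\ref{prop:transport}, \eqref{eq:fejer} and \eqref{eq:Omega} now give $V_s\le C(G_x+1)/m^2\le CG_x/m^2$.

\emph{Part (b).} If $N>\varepsilon m/4$, then $G_x\le G_x^\circ+4/\varepsilon\le CG_x^\circ$, and the claim follows from (a). Suppose that $2\le N\le\varepsilon m/4$. Choose $J$ with $N\le2^J<2N$, so that $t_*\le\varepsilon m$. Use the Fej\'er schedule through stage $J-1$, and put
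\[
p_J(y)=\frac{n_y}{n-1}.
\]
Since $\Gamma$ is connected, $\Delta r_J=p_{J-1}-p_J$ has a solution, and all cells lie within distance $2^J-1$ of $x$. We therefore have a schedule.

A unit vector with sum zero varies by at least $N^{-1/2}$ along some path of fewer than $N$ edges. So the nonzero eigenvalues of $\Delta$ are at least $N^{-2}$, and $4^{-J}\|\nabla r_J\|^2\le\|p_{J-1}-p_J\|^2$. As $\|p_J\|^2\le C/N$, we obtain $2^J\mathcal E_J\le C(2^{J-1}\mathcal E_{J-1}+1)$. Apply \eqref{eq:fejer} to the stages before $J$. The eigenvalue $0$ has mass $1/N$ and contributes at most a constant, and \eqref{eq:min} bounds the rest. Hence
\begin{equation}\label{eq:Db}
\E(\widehat D-D)^2\le CG_x^\circ/m^2 .
\end{equation}

Put $\ell_y=\tau_y-U_s$. Then $(n-1)D=\sum_yn_y\ell_y$, and $\E(\mu\ell_y)^2\le CN^2$ by \eqref{eq:marker}. We also need a rough estimate of each $\ell_y$. Fix a route $x=y_0,\dots,y_{t_*}=y$ and define the observable quantity
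\[
\hat\ell_y=\frac1\mu\sum_{t=1}^{t_*}Z_{y_t}\bigl(I_t(y_{t-1},y_t)\bigr).
\]
These intervals partition $(U_s,\tau_y]$. So $\mu(\hat\ell_y-\ell_y)$ is the terminal value of a martingale with jumps at most one and predictable variation $\mu\ell_y$. The Burkholder--Rosenthal inequality bounds its fourth moment by $C(\E(\mu\ell_y)^2+1)\le CN^2$. Since $\E(\nu_y-\mu)^4\le C\mu^2$, the triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:rough}
\Bigl\|\sum_y(\mu-\nu_y)(\ell_y-\hat\ell_y)\Bigr\|_{L^2}\le CN\sqrt{N/\mu}\le CN .
\end{equation}

Now define
\[
\widehat R_s:=\mathbf 1_\Omega\Bigl(n-\#\{i:U_i>\tau_{[i]}\}-(n-1)\widehat D-\sum_y(\mu-\nu_y)\hat\ell_y\Bigr).
\]
On $\Omega$, let $H_y$ be the number of the $n_y-\nu_y$ unsampled sites of $A_y\setminus\{s\}$ whose levels lie in $(U_s,\tau_y]$. Counting the observations above $U_s$ shows that, on $\Omega$,
\begin{align*}
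\widehat R_s-R_s={}&\sum_y\bigl\{Z_y((U_s,\tau_y])-\mu\ell_y\bigr\}+\sum_y\bigl\{H_y-(n_y-\nu_y)\ell_y\bigr\}\\
&+(n-1)(D-\widehat D)+\sum_y(\mu-\nu_y)(\ell_y-\hat\ell_y).
\end{align*}
The first sum has second moment $\mu\sum_y\E\ell_y\le CN^2$. Given $U_s$ and all the $Z_y$, the unsampled levels are independent and uniform. The terms of the second sum are then independent centred binomial variables, so its second moment on $\Omega$ is at most $m\sum_y\E\ell_y\le CN^2$. With \eqref{eq:Omega}, \eqref{eq:Db}, \eqref{eq:rough} and $N\le Kn/m$, we conclude that $\E(\widehat R_s-R_s)^2\le Cn^2G_x^\circ/m^2$.
\end{proof}

\subsection{Lower bounds}

Call a Lipschitz map $\psi:[0,1]^n\to\mathbb R^n$ \emph{admissible} if
\[
\psi_i(u)=0\ \text{ when }u_i\in\{0,1\},\qquad \psi_i(u)=\psi_j(u)\ \text{ when }i\sim j\text{ and }u_i=u_j .
\]
We write $\grad$ and $\dv$ for the gradient and divergence in $u$, and evaluate functions of $u$ at $U=(U_1,\dots,U_n)$. Let $U^{(i)}$ be $U$ with its $i$th coordinate replaced by $U_s$.

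\begin{lemma}\label{lem:vt}
Let $\psi$ be admissible and $\mathcal I(\psi)=\sum_i\E|\grad\psi_i|^2$. Then
\[
V_s\,\mathcal I(\psi)\ge(\E\psi_s)^2,\qquad
(n+1)^2Q_s\,\mathcal I(\psi)\ge\Bigl(\sum_{i\ne s}\E\bigl[(\psi_s-\psi_i)(U^{(i)})\bigr]\Bigr)^2 .
\]
\end{lemma}

\begin{proof}
Up to null sets, each atom of $\cP$ is a convex polytope. Its facets lie in hyperplanes $u_i=0$, $u_i=1$, or $u_i=u_j$ with $i\sim j$, and $\psi$ is tangent to all of them. The divergence theorem gives $\E[\dv\psi\mid\cP]=0$. Hence, for square-integrable $Y$,
\[
(\E[Y\dv\psi])^2\le\E\Var(Y\mid\cP)\cdot\E(\dv\psi)^2 .
\]
Extend $\psi_i$ oddly in $u_i$ and evenly in the other coordinates, obtaining a Lipschitz function on $(\mathbb R/2\mathbb Z)^n$. Parseval's identity on this torus gives $\E[\partial_i\psi_i\,\partial_j\psi_j]=\E[\partial_j\psi_i\,\partial_i\psi_j]$, since both products are even in every coordinate. Therefore $\E(\dv\psi)^2\le\mathcal I(\psi)$. Finally, the divergence theorem on the cube and on $\{u_i<u_s\}$ gives
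\[
\E[U_s\dv\psi]=-\E\psi_s,\qquad
\E[\mathbf 1\{U_i<U_s\}\dv\psi]=\E\bigl[(\psi_i-\psi_s)(U^{(i)})\bigr].
\]
Take $Y=U_s$ and $Y=R_s$.
\end{proof}

A perturbation that is constant on each cell does not preserve ties between cells. The next lemma repairs this at a cost controlled by $\|\nabla h\|$. Write $\E_{ij}$ for integration over all coordinates except $u_i$ and $u_j$, where $j=i$ is allowed.

\begin{lemma}\label{lem:smooth}
Let $\eta>0$. There are Lipschitz functions $h\mapsto\mathcal A_ih(u)$ of $u$, linear in $h\in\mathbb R^\Gamma$, and numbers $e_y(h)\ge0$ with $\sum_ye_y(h)\le C_1(K)\|\nabla h\|^2$, such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\mathcal A_ih(u)=\mathcal A_jh(u)$ when $i\sim j$ and $u_i=u_j$;
\item for $i\in A_y$ and every $j$, almost everywhere,
\[
\E_{ij}\bigl[(\mathcal A_ih-h(y))^2+m^{-2}|\grad\mathcal A_ih|^2\bigr]\le C(K,\eta)\,e_y(h);
\]
\item for $i\in A_y$ and $j\not\sim i$, including $j=i$, and for all values of $u_i,u_j$,
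\[
\E_{ij}|\mathcal A_ih-h(y)|\le\eta\|\nabla h\|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M=(K+1)^K$. By (S1) and (S3), the comparison graph has maximum degree at most $Mm$. Let $0<\theta\le1/(2M)$, to be chosen below, and put $a=2eMm/\theta$. Give each edge $l\sim l'$ the length $a|u_l-u_{l'}|$, and let $\rho_u$ be the resulting shortest-path distance. Define
\[
g_{ik}(u)=(1-\rho_u(i,k))_+,\qquad
\mathcal A_ih(u)=\frac{\sum_kg_{ik}(u)\,h([k])}{\sum_kg_{ik}(u)} .
\]
The denominator is at least $g_{ii}=1$. A coordinate enters at most two edges of a simple path, so each $g_{ik}$ is $2a$-Lipschitz in each coordinate. If $i\sim j$ and $u_i=u_j$, then $\rho_u(i,\cdot)=\rho_u(j,\cdot)$. This proves (i).

Fix $i\in A_y$. Let $\mathcal K(u)$ be the component of $i$ in the comparison graph restricted to $\{l:|u_l-u_i|\le1/a\}$, and put
\[
r=|\mathcal K(u)|,\qquad\omega=\max_{k\in\mathcal K(u)}|h([k])-h(y)|.
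\]
Every path from $i$ of length less than one stays in $\mathcal K(u)$, and $\mathcal K(u')\subset\mathcal K(u)$ for $u'$ near $u$. Locally, therefore, $\mathcal A_ih$ involves only the sites and coordinates in $\mathcal K(u)$. From
\[
\partial_l\mathcal A_ih=\frac{\sum_k\partial_lg_{ik}\,\bigl(h([k])-\mathcal A_ih\bigr)}{\sum_kg_{ik}}
\]
we obtain
\begin{equation}\label{eq:pointwise}
|\mathcal A_ih-h(y)|\le\omega,\qquad |\grad\mathcal A_ih|^2\le16a^2r^3\omega^2\quad\text{a.e.}
\end{equation}

Fix $u_i$ and $u_j$. Each other coordinate lies within $1/a$ of $u_i$ with probability at most $2/a$, independently. In a graph of maximum degree at most $Mm$, a given vertex belongs to at most $(eMm)^{k-1}$ connected sets of size $k$ \citep[Lemma~2.1]{BCKL}. If such a set contains both $i$ and $j\ne i$, deleting an edge of a spanning tree splits it into two connected sets, one containing $i$ and the other $j$. There are thus at most $(k-1)(eMm)^{k-2}$ sets of this kind. For $k\ge2$ it follows that
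\[
\E_{ij}\mathbf 1\{r=k\}\le\theta^{k-1}+(k-1)\theta^{k-2}\le k(2M)^{2-k}.
\]
Let $S_y(k)$ be the sum of the squared differences of $h$ over the edges inside the ball of radius $Kk$ about $y$. If $r=k$, then (S3) and Cauchy--Schwarz give $\omega^2\le Kk\,S_y(k)$. Hence
\[
\E_{ij}[r^3\omega^2]\le e_y(h):=K\sum_{k\ge2}k^5(2M)^{2-k}S_y(k).
\]
Since $\sum_yS_y(k)\le M^k\|\nabla h\|^2$, we have $\sum_ye_y(h)\le C_1\|\nabla h\|^2$, with $C_1$ independent of $\theta$.

If $j\not\sim i$, then all neighbours of $i$ are integrated out, so $\E_{ij}\mathbf 1\{r\ge2\}\le2Mm/a\le\theta$. As $\omega=0$ when $r=1$, Cauchy--Schwarz gives $\E_{ij}\,\omega\le\sqrt{C_1\theta}\,\|\nabla h\|$. Taking $\theta=\min\{1/(2M),\eta^2/C_1\}$ proves (iii), and (ii) follows from \eqref{eq:pointwise}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:smooth} with $\eta=\gamma/(8K)$. For (a), let $\zeta=\delta_x$ and $G=G_x$. For (b), let $\zeta=\delta_x-N^{-1}\mathbf 1$ and $G=G_x^\circ$. In both cases put
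\[
\varphi_t=\G\exp\bigl(-m|t|\,\G^{-1}\bigr)\zeta,\qquad t\in\mathbb R .
\]
Then $\varphi_0(x)=\langle\zeta,\G\zeta\rangle=G$. Diagonalising $\Delta$ gives
\begin{equation}\label{eq:profile}
\|\nabla\varphi_0\|\le1,\qquad
\int_{\mathbb R}\bigl(\|\varphi_t\|^2+\|\varphi_t'\|^2+m^2\|\nabla\varphi_t\|^2\bigr)\,dt=2mG .
\end{equation}
Indeed, with $\alpha=(m^{-2}+\lambda)^{1/2}$, an eigenvalue $\lambda$ contributes to the integral with weight $\alpha^{-2}(1+m^2\alpha^2+m^2\lambda)/(m\alpha)=2m/\alpha$. Define
\[
\psi_i(u)=u_i(1-u_i)\,\bigl(\mathcal A_i\varphi_{u_i-u_s}\bigr)(u).
\]
This map is admissible by Lemma~\ref{lem:smooth}(i).

We first bound $\mathcal I(\psi)$. For $i\in A_y\setminus\{s\}$ and $t=u_i-u_s$, the product rule and Lemma~\ref{lem:smooth}(ii) give
\[
\E_{is}|\grad\psi_i|^2\le C\bigl(\varphi_t(y)^2+\varphi_t'(y)^2+e_y(\varphi_t')+m^2e_y(\varphi_t)\bigr).
\]
The density of $U_i-U_s$ is at most one, each cell has at most $m$ sites, and $\|\nabla\varphi_t'\|^2\le2K\|\varphi_t'\|^2$. By \eqref{eq:profile}, the sites $i\ne s$ therefore contribute at most $Cm^2G$. The component $\psi_s$ involves only $\varphi_0$ and contributes at most $C(G^2+m^2)$. By \eqref{eq:Gbounds},
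\begin{equation}\label{eq:energy}
\mathcal I(\psi)\le Cm^2G .
\end{equation}

\emph{Part (a).} Lemma~\ref{lem:smooth}(iii) and $\E[U_s(1-U_s)]=1/6$ give $\E\psi_s\ge(G-\eta)/6\ge G/12$. Lemma~\ref{lem:vt} and \eqref{eq:energy} yield $V_s\ge cG/m^2$.

\emph{Part (b).} We claim that $\varphi_0$ is maximal at $x$. For $\xi>0$, the vector $w=(\xi I+\Delta)^{-1}\delta_x$ has positive sum. At a maximiser $y$ we thus have $\xi w(y)+\Delta w(y)>0$, which forces $y=x$. The claim follows from
\[
\G=\frac2\pi\int_0^\infty\bigl((t^2+m^{-2})I+\Delta\bigr)^{-1}dt,\qquad \varphi_0=\G\delta_x-\frac mN\mathbf 1.
\]
Since $\varphi_0$ has sum zero, (S1) now gives
\[
\sum_i\bigl(\varphi_0(x)-\varphi_0([i])\bigr)\ge\frac mK\,NG\ge\frac{nG}K .
\]
If $i\ne s$ and $i\not\sim s$, two applications of Lemma~\ref{lem:smooth}(iii) show that
\[
\E\bigl[(\psi_s-\psi_i)(U^{(i)})\bigr]\ge\tfrac16\bigl(\varphi_0(x)-\varphi_0([i])-2\eta\bigr).
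\]
If $i\sim s$, the left side is zero, while $\varphi_0(x)-\varphi_0([i])\le\sqrt K$ by (S3) and \eqref{eq:profile}. There are at most $Mm\le MKn/N$ such sites, where $M=(K+1)^K$. Hence
\[
\sum_{i\ne s}\E\bigl[(\psi_s-\psi_i)(U^{(i)})\bigr]
\ge\frac n6\Bigl(\frac GK-2\eta-\frac{MK^{3/2}}N\Bigr)\ge\frac{nG}{12K}
\]
whenever $N\ge N_0:=4MK^{5/2}/\gamma$. Lemma~\ref{lem:vt} and \eqref{eq:energy} yield $Q_s\ge cG/m^2$.
\end{proof}

\section{Proof of Theorem 2}\label{app:random}

Constants now depend on $d$, $f_-$ and $f_+$. We begin with the oracle bound.

\begin{lemma}\label{lem:oracle}
For the random clouds of Theorem~\ref{thm:random} and all $2\le m\le n$, we have $\E V_s\ge c/m^2$.
\end{lemma}

\begin{proof}
Let $k_s$ be the number of sites compared with $s$. Given the patterns and all other levels, $U_s$ is uniform on one of the gaps between $k_s$ uniform points. The expected sum of the cubed gaps is $6/((k_s+2)(k_s+3))$, so
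\[
V_s\ge\frac1{2(k_s+2)(k_s+3)}.
\]
By Jensen's inequality it suffices to show that $\E k_s\le Cm$.

Condition on $v_i$ and $v_s$, and let $\rho=|v_i-v_s|$. Fix a $\rho/4$-net, of size at most $C$, of the points of $[0,1]^d$ within distance $\rho/2$ of $v_s$. Suppose that $i,s\in B(t)$. The radius of this block is at least $\rho/2$, and the open ball of that radius about $v_t$ contains fewer than $m$ sites. It contains an open ball of radius $\rho/2$ whose centre lies on the segment $[v_t,v_s]$, within $\rho/2$ of $v_s$. Hence an open ball of radius $\rho/4$ about some net point contains fewer than $m$ sites.

The number $Y$ of other sites in such a ball is binomial, with $n-2$ trials and success probability at least $c\rho^d$. Therefore $\mathbb P(Y\le m)\le e\,\E e^{-Y/m}\le C\exp(-cn\rho^d/m)$. A union bound over the net and integration over $v_i$ give $\mathbb P(i\sim s)\le Cm/n$.
\end{proof}

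\begin{proof}[Proof of Theorem~\ref{thm:random}]
By \eqref{eq:VQ} it suffices to treat $Q_s$. Let $m_0$ be a large constant. For $m<m_0$ the upper bound is trivial, and the lower bound follows from Lemma~\ref{lem:oracle} and \eqref{eq:VQ} once $C_0$ is large. Assume $m\ge m_0$.

Divide $[0,1]^d$ into $L^d$ cubes, with $L=\lceil(2f_+\kappa_dn/m)^{1/d}\rceil$. For a constant $\beta>0$, the expected number of sites in each cube lies between $2\beta m$ and $m/(2\kappa_d)$. Call a cube \emph{good} if it contains between $\beta m$ and $m/\kappa_d$ sites. By Chernoff's bound, a cube fails to be good with probability at most $Ce^{-cm}$, also conditionally on $v_s$.

\emph{The case $n\le m^3$.} The cloud is $\beta$-balanced outside an event of probability at most $Cm^2e^{-cm}$. Since $0\le Q_s\le1$, Corollary~\ref{cor:grid} gives both bounds.

\emph{The case $n>m^3$, upper bound.} Let $L'=\lceil m^{1/d}\rceil\le L$. Choose, as a function of $v_s$, a box of $(L')^d$ cubes that contains $v_s$. Outside an event of probability $Cme^{-cm}$, every cube within distance $2\sqrt d/L$ of the box is good. As in the Example, sites in equal or adjacent cubes of the box are then compared. Discard all other comparisons and all sites outside the box, which cannot decrease $V_s$. What remains has the grid $\{1,\dots,L'\}^d$ as a skeleton. Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:green} give
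\[
Q_s\le V_s\le\frac C{m^2}\Bigl(\frac m{(L')^d}+\Lambda_d\Bigr)\le\frac{C\Lambda_d}{m^2}.
\]
The exceptional event contributes at most $C/m^2$.

\emph{The case $n>m^3$, lower bound.} Since $1/n<m^{-3}$, by \eqref{eq:VQ} it suffices to prove $\E V_s\ge c\Lambda_d/m^2$. For $d\ge2$ this is Lemma~\ref{lem:oracle}. For $d=1$, each block consists of $m$ consecutive sites. Divide the sites into $\lfloor n/m\rfloor$ consecutive runs of sizes between $m$ and $2m$, and compare all pairs in equal or adjacent runs. This only adds comparisons. The new comparison graph has a $(2m,2)$-skeleton whose graph is a path, so Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:green} give $V_s\ge cm^{-2}\log(1+m)$.
\end{proof}

\section{Auxiliary Results}\label{app:aux}

The following spectral estimates are standard. Bounds of the kind used in (ii) appear in \citet{LO}.

\begin{lemma}\label{lem:green}
\begin{enumerate}[label=\textup{(\roman*)}]
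\item Let $\Gamma=\{1,\dots,L\}^d$ with $L\ge2$. Then $G_x^\circ\asymp1$ for $d\ge2$, and $G_x^\circ\asymp\log(1+\min\{m,L\})$ for $d=1$. The constants depend only on $d$.
\item If $\Gamma$ is connected, then $G_x^\circ\le2+2\log m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The eigenvalues are $\sum_l4\sin^2(\pi k_l/(2L))\ge4|k|^2/L^2$, for $k\in\{0,\dots,L-1\}^d$. The normalised cosine eigenvectors are bounded by $(2/L)^{d/2}$. Hence
\[
G_x^\circ\le\Bigl(\frac2L\Bigr)^d\sum_{k\ne0}\min\Bigl\{m,\frac L{2|k|}\Bigr\},
\]
which gives both upper bounds. For $d\ge2$ the lower bound is \eqref{eq:Gbounds}. For $d=1$, the continuous-time walk on the path is obtained by folding the walk on $\mathbb Z$, so $(e^{-t\Delta})_{xx}\ge ct^{-1/2}$ for $t\ge1$. The integrand in \eqref{eq:heat} is nonnegative, and it is at least $c/t$ for $1\le t\le c\min\{m,L\}^2$. Together with \eqref{eq:Gbounds}, this proves the lower bound.

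(ii) Let $h$ be the projection of $\delta_x$ on the eigenspaces with eigenvalues in $(0,\lambda]$, and put $b=\sigma_x((0,\lambda])=h(x)=\|h\|^2$. Since $h$ has sum zero, a simple path joins $x$ to a vertex where $h\le0$. Summing the increments of $(h_+)^2$ along it gives
\[
b^2\le2\|h\|\,\|\nabla h\|\le2b\sqrt\lambda,
\]
so $b\le2\sqrt\lambda$. Therefore
\[
G_x^\circ\le\int_0^m\sigma_x\bigl((0,t^{-2}]\bigr)\,dt\le\int_0^m\min\{1,2/t\}\,dt\le2+2\log m.\qedhere
\]
\end{proof}

\end{document}
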